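# Number of iterations of the augmented Lagrangian method for random linear programming problems

Claude

*Autonomous unpublished manuscript*

The augmented Lagrangian method with exact inner maximization solves a linear programme in one iteration if the penalty parameter $\beta$ exceeds a threshold. We find the corresponding thresholds for any fixed number of iterations on nondegenerate random programmes with a Gaussian $m\times n$ matrix and a planted solution. The starting point is zero, $m\to\infty$, $n\ge2m$ and $\log n=m^{o(1)}$. If $\beta=nm^{\alpha+o(1)}$, where $\alpha>0$ and $\log_3(1+1/\alpha)$ is not an integer, then the number of iterations equals $\lceil\log_3(1+1/\alpha)\rceil$ with probability tending to one. Up to factors $m^{o(1)}$, the successive thresholds are therefore $nm^{1/2},\ nm^{1/8},\ nm^{1/26},\dots$ In the same model, the number of iterations is $O(n/\beta+\log\log m)$ in probability, simultaneously for all $\beta>0$.

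Keywords: Linear programming problem; Augmented Lagrangian; Finite termination; Exact regularization; Random matrix

## 1. Introduction

Evtushenko, Golikov and Mollaverdy [1] described two ways of solving a linear programming (LP) problem by maximizing a piecewise quadratic augmented Lagrangian. The first uses one maximization and needs a penalty parameter $\beta$ above a threshold $\beta_*$. The second accepts any $\beta>0$, repeats the maximization, and reaches a solution after a finite number $\omega$ of iterations. How $\omega$ grows once $\beta$ falls below $\beta_*$ is not examined there.

In this paper, we ask how large $\beta$ must be for $k$ iterations to suffice. The natural guess is $\beta_*/k$, and no smaller value can work if the iterates keep all the optimal basic variables positive. We show that for nondegenerate Gaussian programmes with $m$ equations and $n\ge 2m$ variables, where $\log n=m^{o(1)}$ and the process starts from zero, this guess is wrong by a power of $m$. The threshold for $k$ iterations is

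$$n\,m^{1/(3^k-1)}$$

up to a factor $m^{o(1)}$, and we prove both the upper and the lower bound (Theorem 2.1). For small $\beta$, the total penalty $\beta\omega$ is $O(n)$ in probability, although $\beta_*$ has order $n\sqrt m$ (Theorem 2.2).

The existence of $\beta_*$ goes back at least to Mangasarian and Meyer [2]. The closest quantitative results are those of González-Sanz and Nutz [3], who give the exact threshold for a polytope, and of Friedlander et al. [4], who estimate it for a fixed polyhedron and Gaussian costs. Both concern a single regularized problem. Finite termination of the repeated process is classical [5]–[7]; see also ref. [8]. The standard estimate is $\omega\le1+\operatorname{dist}(x_0,X_*)/(\beta\mu)$, where $X_*$ is the solution set and $\mu$ is the modulus of sharpness. In our model this estimate has order $mn/\beta$, which Theorem 2.2 improves by a factor $m$ for small $\beta$. The model is a version of Todd's [9]. It has been used to analyse interior point methods [10] and the restarted primal-dual hybrid gradient method [11], whose iterations are cheaper than the exact maximizations counted here. We know of no earlier determination of the thresholds for $k\ge2$.

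The main difficulty is that each iterate depends on the entire matrix. We show that, conditionally on the first $k$ iterations, the unexplored part of the matrix is Gaussian up to a density of polynomial size. Conditioning of this kind was used by Bolthausen [12] for explicit iterations, and by Celentano and Montanari [13] for two successive convex problems. Our computation uses the coarea formula in the manner of ref. [14].

## 2. Thresholds for one and for several maximizations

We study the programme

$$\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge0_n\},\tag{P}$$

with the following random data. The entries of $A\in\mathbb R^{m\times n}$ are independent standard normal variables. The indices are divided into fixed sets $B$ and $N$ of sizes $m$ and $d=n-m\ge m$. The vector $x_*$ vanishes on $N$, and the vector $v_*$ vanishes on $B$. Their other components are independent of each other and of $A$, and are either all uniform on $[0,1]$ or all half-normal. Finally,

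$$b=Ax_*,\qquad c=A^\top u_*+v_*,$$

where $u_*$ is arbitrary. Almost surely, $x_*$ is the unique solution of (P).

We write $a_+$ and $a_-=(-a)_+$ for the positive and negative parts of a vector, and $\|a\|$ for its Euclidean norm. Superscripts denote components or blocks. Starting from $x_0=0_n$, the process of ref. [1] computes

$$p_k\in\arg\max_{p\in\mathbb R^m}\Big\{b^\top p-\tfrac12\|(x_{k-1}+A^\top p-\beta c)_+\|^2\Big\},\qquad x_k=(x_{k-1}+A^\top p_k-\beta c)_+ .\tag{1}$$

Thus $x_k$ is the projection of $x_{k-1}-\beta c$ onto $X$. Let $\omega(\beta)$ be the first $k$ with $x_k=x_*$.

Put $T=A_B^{-1}A_N$. The optimality conditions for (1) show that $\omega(\beta)=1$ if and only if

$$\beta\ge\beta_*=\max_{i\in N}\frac{(T^\top x_*^B)^i}{v_*^i}.$$

By rotation invariance, $\beta_*$ has the law of $\|x_*\|\,|\gamma^0|^{-1}\max_{i\in N}\gamma^i/v_*^i$, where the $\gamma^i$ are independent standard normal variables. Since $\mathsf P(\gamma^i/v_*^i>t)\sim\mathrm{const}/t$, the ratio $\beta_*/(d\sqrt m)$ converges in distribution to a positive finite variable.

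Let $y_k=\beta^{-1}(x_{k-1}+A^\top p_k-\beta c)_-$. Then (1) is equivalent to

$$Ax_k=b,\qquad x_k-\beta y_k=x_{k-1}+A^\top p_k-\beta c,\qquad x_k,y_k\ge0_n,\qquad x_k^\top y_k=0.\tag{2}$$

If $x_k^B>0$ for all $k\ge1$, then $y_k^B=0$, and summing (2) over $k\le\omega$ gives $\beta\omega\ge\beta_*$. The savings in the next two theorems are therefore produced by constraints that are inactive at $x_*$.

**Theorem 2.1.** *In the above model, let $m\to\infty$, $n\ge2m$ and $\log n=m^{o(1)}$. Let $\beta=nm^{\alpha+o(1)}$ be nonrandom, where $\alpha>0$ is fixed and $\log_3(1+1/\alpha)$ is not an integer. Then*

$$\mathsf P\big\{\omega(\beta)=\lceil\log_3(1+1/\alpha)\rceil\big\}\to1 .$$

Hence the process takes one iteration for $\alpha>1/2$, two for $1/8<\alpha<1/2$, three for $1/26<\alpha<1/8$, and so on.

**Theorem 2.2.** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. In the above model with $m\ge3$ and $n\ge2m$, with probability at least $1-\eta$,*

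$$\omega(\beta)\le C_\eta\,(n/\beta+\log\log m)\qquad\text{for all }\beta>0 .$$

For the proofs, we rescale the errors. Put $\kappa=d/\beta$, $\varepsilon=\kappa/m$ and

$$z_k=m(x_k-x_*),\qquad \xi_k=d(y_k-v_*),\qquad \pi_k=d(u_*-p_k/\beta),\qquad w=mx_*+dv_* .$$

For $k\ge1$, conditions (2) give

$$Az_k=0_m,\qquad \ell_k:=\xi_k+\varepsilon(z_{k-1}-z_k)=A^\top\pi_k,\tag{3}$$

$$z_k^N\ge0,\qquad z_k^B\ge-w^B,\qquad \xi_k^B\ge0,\qquad \xi_k^N\ge-w^N.\tag{4}$$

From $x_k^\top y_k=0$ and $z_k^\top\ell_k=z_k^\top\ell_{k+1}=0$, we obtain

$$\Gamma_k:=(w^N)^\top z_k^N+(w^B)^\top\xi_k^B=-z_k^\top\xi_k=\varepsilon z_k^\top(z_{k-1}-z_k),\tag{5}$$

$$\varepsilon z_k^\top(z_k-z_{k+1})=-z_k^\top\xi_{k+1}.\tag{6}$$

Since $\Gamma_k\ge0$, both $\|z_k\|$ and $\|z_{k-1}-z_k\|$ are at most $\|z_{k-1}\|$. Moreover, $\Gamma_k=0$ if and only if $x_k=x_*$.

Within each of the blocks $B$ and $N$, number the coordinates $1,2,\dots$ in increasing order of $w$. If $K$ is a large constant, then with probability as close to one as desired, in both blocks,

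$$w^i\ge i/K\ \text{ for all } i,\qquad w^i\le Ki\ \text{ for } i\le m/2,\qquad\text{and}\qquad\|w^B\|\le Km^{3/2}.\tag{7}$$

This follows from the law of large numbers and the representation of uniform order statistics by normalized partial sums of exponential variables. From now on, we condition on a vector $w$ satisfying (7). The letters $C$ and $c_0$ denote positive constants that may change from line to line.

## 3. Nearly sparse vectors in a random subspace

We use two facts about the singular values $\sigma_1\le\dots\le\sigma_l$ of an $l\times l$ standard Gaussian matrix. Szarek [15] proved that

$$\mathsf P\{c_0i/\sqrt l\le\sigma_i\le Ci/\sqrt l\}\ge1-C\exp(-c_0i^2),\qquad 2\le i\le l/2.\tag{8}$$

By Edelman [16], the variables $1/(\sqrt l\,\sigma_1)$ are bounded in probability.

These facts show that $\|A_B^{-1}\|_F^2/m$ is bounded in probability. Given the singular values of $A_B$, this quantity is the expectation of each $(T^{ji})^2$. Let $T_i$ be the $i$th column of $T$, and apply Markov's inequality to $\sum_{i,j}(T^{ji})^2(ij)^{-3/2}$ and $\sum_i\|T_i\|^2i^{-3/2}$. For large $K$, with probability as close to one as desired,

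$$|T^{ji}|\le K(ij)^{3/4},\qquad\|T_i\|\le K\sqrt m\,i^{3/4}\qquad\text{for all } i,j.\tag{9}$$

For a vector $a$, let $a_{\le s}$ and $a_{>s}$ denote its first $s$ components and its remaining components. Let $\|a\|_{(s)}$ be the Euclidean norm of its $s$ components of largest modulus.

**Lemma 3.1.** *There is an absolute constant $C_1$ with the following property. Let $G=[G'\mid G'']$ be a standard Gaussian matrix with $n'-k$ rows, whose blocks have $n'$ and $n''$ columns. Fix a subspace $F\subset\mathbb R^{n''}$ of dimension at most $k+1$, a unit vector $a\in\mathbb R^{n'}$, and positive integers $s,R,J$ such that*

$$R\ge C_1\big(s\log(3n'')+k\big),\qquad C_1R\le J\le n'.$$

*For $h=(h',h'')$, put*

$$H=\sqrt{R/n'}\,\|h'\|,\qquad\tau=s^{-1/2}\min_{f\in F}\|(h''-f)_{>s}\|_1 .$$

*With probability at least $1-C\exp(-c_0R)$, every $h\in\ker G$ satisfies*

$$\|h''\|\le C(H+\tau),\tag{10}$$

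$$H\le C\sqrt{R/J}\,\|(h'_{\le J})_-\|+C\tau,\tag{11}$$

*and, provided that $R\ge s\log(3n')$,*

$$\|h'\|_{(s)}+|a^\top h'|\le C(H+\tau).\tag{12}$$

*Proof.* Let $V_1,\dots,V_{n'}$ be right singular vectors of $G'$, with singular values $0=\sigma_1=\dots=\sigma_k<\sigma_{k+1}\le\dots\le\sigma_{n'}$. After a rotation of the rows, $Gh=0$ reads

$$\sigma_iV_i^\top h'=-\gamma_i^\top h'',\qquad k<i\le n'.$$

Here the $\gamma_i$ are standard Gaussian vectors, $V=[V_1,\dots,V_{n'}]$ may be taken Haar distributed, and $V$, the singular values and the $\gamma_i$ are independent. Add $k$ Gaussian rows to $G'$ and use interlacing. By (8), we may then assume that $\sigma_R\le CR/\sqrt{n'}$ and $\sigma_i\ge c_0i/\sqrt{n'}$ for all $i\ge R$. Define

$$Wu=(\gamma_i^\top u)_{k<i\le R},\qquad Yu=-\sum_{i>R}\sigma_i^{-1}(\gamma_i^\top u)V_i,\qquad E=\operatorname{span}(V_1,\dots,V_R).$$

For $h\in\ker G$, we have $\|Wh''\|\le\sigma_R\|h'\|\le C\sqrt R\,H$ and $h'-Yh''\in E$.

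Consider the subspaces $U=F+\mathbb R^I$, where $I$ is a set of $\min(2s,n'')$ coordinates. There are at most $(3n'')^{2s}$ of them, each of dimension at most $2s+k+1$. For a fixed $u$, Bernstein's inequality gives

$$c_0\sqrt R\,\|u\|\le\|Wu\|\le C\sqrt R\,\|u\|,\qquad\|Yu\|\le C\sqrt{n'/R}\,\|u\|\tag{13}$$

outside an event of probability $C\exp(-c_0R)$. For the second bound, we used $\sum_{i>R}\sigma_i^{-2}\le Cn'/R$ and $\max_{i>R}\sigma_i^{-2}\le Cn'/R^2$. Nets of small constant mesh in the unit spheres of all the $U$ contain $\exp(CR/C_1)$ points altogether. For large $C_1$, therefore, (13) holds on all the $U$ simultaneously, with changed constants.

Next, condition on the singular values and the $\gamma_i$. The subspaces $E+YU$ are the images under $V$ of at most $\exp(R)$ fixed subspaces of dimension at most $2R$. We claim that all their vectors $g$ satisfy

$$c_0\sqrt{\tfrac J{n'}}\,\|g\|\le\|(g_{\le J})_-\|\le\|g_{\le J}\|\le C\sqrt{\tfrac J{n'}}\,\|g\|,\qquad\|g\|_{(s)}+|a^\top g|\le C\sqrt{\tfrac R{n'}}\,\|g\|,\tag{14}$$

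the last inequality under the proviso of (12). The image of a fixed unit vector is uniform on the sphere. For such a vector, the first chain fails with probability at most $C\exp(-c_0J)$. By concentration on the sphere, the last inequality with a large constant $t$ in place of $C$ fails with probability at most $C\exp(-c_0t^2R)$. Nets of constant mesh now contain $\exp(CR)$ points, and $J\ge C_1R$. The upper bounds extend from the nets to the subspaces. The lower bound then extends because the negative part is a nonexpansive map. This proves (14) with the required probability.

Finally, we use the block decomposition familiar from sparse recovery [17]. Take the $f$ that defines $\tau$. Sort the components of $(h''-f)_{>s}$ by decreasing modulus and cut them into blocks of size $s$. Let $u_1,u_2,\dots$ be all the blocks except the first. Then

$$h''=u_0+\sum_{j\ge1}u_j,\qquad\sum_{j\ge1}\|u_j\|\le\tau,$$

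and each of $u_0,u_1,\dots$ lies in some $U$. Correspondingly, $h'=g_0+\sum_{j\ge1}Yu_j$, where $g_0\in E+Yu_0$ and $\sum_{j\ge1}\|Yu_j\|\le C\sqrt{n'/R}\,\tau$.

By (13), $c_0\sqrt R\,\|u_0\|\le\|Wh''\|+C\sqrt R\,\tau$, which gives (10). By (14),

$$c_0\sqrt{J/n'}\,\|g_0\|\le\|(h'_{\le J})_-\|+C\sqrt{J/R}\,\tau,$$

which gives (11). The last inequality in (14), applied to each term of $h'$, gives (12). $\square$

## 4. Conditioning on the iterative process

Fix $k\ge0$ and put $Z=\operatorname{span}(z_1,\dots,z_k)$ and $L=\operatorname{span}(\ell_1,\dots,\ell_k)$. These subspaces are orthogonal by (3). We treat two cases in parallel.

- In the *primal case*, $\mathcal H=\ker A\cap Z^\perp$, $(h',h'')=(h^B,h^N)$ and $n'=m$.
- In the *dual case*, $\mathcal H=\operatorname{im}A^\top\cap L^\perp$, $(h',h'')=(h^N,h^B)$ and $n'=d$.

**Lemma 4.1.** *Let $s$ and $J$ be nonrandom, $R=\lceil s\log^2n\rceil$ and $C_1R\le J\le m$. Let $F$ and $a$ be as in Lemma 3.1, but allow them to depend measurably on the first $k$ iterations. In either case, the probability that $\dim Z=\dim L=k$ and some $h\in\mathcal H$ violates one of* (10)–(12) *tends to zero as $m\to\infty$.*

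*Proof.* For $k=0$, the subspace $\mathcal H$ is uniformly distributed and Lemma 3.1 applies. Let $k\ge1$. Almost surely, any $m$ columns of $A$ are independent and $b$ is not in the span of any $m-1$ columns. Hence the columns in the support of any point of $X$ have rank $m$.

Fix possible supports $I_1,\dots,I_k$ of $x_1,\dots,x_k$, and let $D_j$ be the coordinate projector onto $I_j$. Introduce the unknown $\theta=(\lambda_j,\pi_j)_{j\le k}\in\mathbb R^{k(n+m)}$, and regard

$$z_j=D_j\lambda_j-mx_*,\qquad\xi_j=(I-D_j)\lambda_j-dv_*,\qquad\ell_j=\xi_j+\varepsilon(z_{j-1}-z_j)$$

as affine functions of $\theta$. Equations (3) become

$$\Psi_A(\theta):=(Az_j,\ A^\top\pi_j-\ell_j)_{j\le k}=0 .$$

The derivative $\Psi_A'$ is block triangular. Eliminating the $\lambda_j$ shows that $|\det\Psi_A'|$ is a constant multiple of

$$\mathcal J(A)=\prod_{j\le k}\det(AD_jA^\top).$$

Where $\mathcal J(A)>0$, there is a unique zero $\theta(A)$, which is smooth in $A$. Up to a null set, the process has supports $I_1,\dots,I_k$ exactly when $\mathcal J(A)>0$ and each $\lambda_j$ is nonnegative and is positive on $I_j$. On $\{\mathcal J>0\}$, this event is determined by $\theta(A)$. It is therefore enough to study the law of $A$ given $\theta(A)$, on the open set where $\mathcal J>0$ and $\dim Z=\dim L=k$.

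*The conditional law.* On this set the $\pi_j$ are also linearly independent. Define the linear maps

$$P_\theta(\dot A)=(\dot Az_j,\ \dot A^\top\pi_j)_{j\le k},\qquad Q_\theta\big((\psi_j,\zeta_j)_{j\le k}\big)=(\pi_i^\top\psi_j-z_j^\top\zeta_i)_{i,j\le k}.$$

The map $Q_\theta$ is onto $\mathbb R^{k\times k}$, and $Q_\theta P_\theta=0$. The rank of $P_\theta$ is $mn-(m-k)(n-k)$, so $\operatorname{im}P_\theta=\ker Q_\theta$. Furthermore,

$$Q_\theta\Psi_A(\theta)=\mathcal C(\theta):=(\ell_i^\top z_j)_{i,j\le k}$$

identically, and the right-hand side does not involve $A$. At a zero of $\Psi_A$, differentiation gives $Q_\theta\Psi_A'=\mathcal C'(\theta)$.

Thus $\theta(A)$ is a regular point of $\{\mathcal C=0\}$, and $\Psi_A'$ maps the tangent space $\ker\mathcal C'(\theta)$ onto $\ker Q_\theta$. The map induced between the quotient spaces depends only on $\theta$. Consequently, the determinant of $\Psi_A'$ on the tangent space equals $\mathcal J(A)$ times a function of $\theta$. Since $\theta'(A)=-(\Psi_A')^{-1}P_\theta$, the map $A\mapsto\theta(A)$ is a submersion into the regular part of $\{\mathcal C=0\}$. Its normal Jacobian is a function of $\theta$ divided by $\mathcal J(A)$.

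Let $\mathsf P_0$ be the standard Gaussian law conditioned on the affine equations $Az_j=0_m$, $A^\top\pi_j=\ell_j$, $j\le k$. By the coarea formula, the law of $A$ given $\theta$ has density $\mathcal J/\mathsf E_0\mathcal J$ with respect to $\mathsf P_0$.

*The estimate under $\mathsf P_0$.* Rotate $\mathbb R^m$ so that the $\pi_j$ span the first $k$ coordinates. The first $k$ rows of $A$ are then fixed and span $L$. The other rows form $G\Pi$, where $G$ is an $(m-k)\times n$ standard Gaussian matrix and $\Pi$ is the projector onto $Z^\perp$.

In the primal case, $\mathcal H\subset\ker G$. In the dual case, $\mathcal H$ is a uniformly distributed $(m-k)$-dimensional subspace of $(Z+L)^\perp$. It thus has the law of $\ker\tilde G\cap(Z+L)^\perp$, where $\tilde G$ is a $(d-k)\times n$ standard Gaussian matrix. In both cases, Lemma 3.1 bounds the $\mathsf P_0$-probability of a violation by $C\exp(-c_0\log^2n)$.

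*The size of the density.* Taking the Schur complement of the fixed rows shows that each $\det(AD_jA^\top)$ is a constant multiple of $\det(G\Sigma_jG^\top)$, with a fixed positive semidefinite $\Sigma_j$. Diagonalize $\Sigma_j$ and apply the Cauchy–Binet formula. After division by its mean, this determinant becomes a convex combination of variables, each distributed as

$$\Lambda=\prod_{i=1}^{m-k}\chi_i^2/i,$$

where the $\chi_i^2$ are independent chi-squared variables with $i$ degrees of freedom. For a positive integer $q$,

$$\mathsf E\Lambda^q=\prod_{i=1}^{m-k}\prod_{l=0}^{q-1}(1+2l/i)\le(3m)^{q(q-1)},\qquad\mathsf E\log\Lambda\ge-\sum_{i=1}^{m-k}2/i\ge-2\log(3m).$$

Normalize each factor of $\mathcal J$ to have mean one. Convexity and Hölder's inequality give $\mathsf E_0\mathcal J^2\le(3m)^{2k(2k-1)}$. Concavity of the logarithm gives $\mathsf E_0\mathcal J\ge\exp(\mathsf E_0\log\mathcal J)\ge(3m)^{-2k}$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies

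$$\mathsf P(\mathcal A\mid\theta)\le(3m)^{2k^2+k}\,\mathsf P_0(\mathcal A)^{1/2}.$$

For the event of a violation, the right-hand side tends to zero uniformly in $\theta$ and in the supports. Averaging over both completes the proof. $\square$

## 5. Iterative process with a large penalty parameter

Under the assumptions of Theorem 2.1, we have $\kappa=m^{-\alpha+o(1)}$. Define

$$e_0=1,\qquad e_{k+1}=(e_k-2\alpha)/3,\qquad\text{that is,}\qquad e_k=(1+\alpha)3^{-k}-\alpha .$$

These numbers decrease, none of them is zero, and the first negative one has index $\lceil\log_3(1+1/\alpha)\rceil$. For $e_k>0$, put $r_k=\lceil m^{e_k}\rceil$. Informally, $r_k$ is the number of nonbasic variables that are still positive after $k$ iterations.

For nonnegative random variables, write $\mathcal X\prec\mathcal Y$ if $\mathsf P(\mathcal X\le m^\vartheta\mathcal Y)\to1$ for every fixed $\vartheta>0$. Write $\mathcal X\approx\mathcal Y$ if this holds in both directions. We call $\mathcal X$ *negligible* relative to $\mathcal Y$ if $\mathcal X\prec m^{-c_0}\mathcal Y$ for some $c_0>0$. Note that $\mathcal X\prec\mathcal Y+m^{-c_0}\mathcal X$ implies $\mathcal X\prec\mathcal Y$.

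In the primal case, put $f_j=g_j=z_j$. In the dual case, put $f_j=\xi_j$ and $g_j=\ell_j$. In both cases, (4), (5) and (7) give

$$f_j''\ge0,\qquad\sum_ii\,(f_j'')^i\le K\Gamma_j,\qquad\|((f_j')_{\le J})_-\|\le KJ^{3/2}\quad(J\le m/2).\tag{15}$$

We use the norms

$$M_s(h)=\|h''\|+\sqrt{s/n'}\,\|h'\|+\|h'\|_{(s)},\qquad\tilde M_s(h)=M_s(h)+s^{-1/2}\|h''\|_1 .$$

For $s\le r\le n'$, they satisfy $M_s(h)\le M_r(h)\le3\|h\|$ and $\tilde M_r(h)\le\sqrt{r/s}\,\tilde M_s(h)$. Also, separating the $s$ largest components of a vector $x$ shows that

$$|x^\top y|\le\|x\|_{(s)}\big(\|y\|+s^{-1/2}\|y\|_1\big).\tag{16}$$

**Proposition 5.1.** *If $j\ge1$ and $e_j>0$, then in both cases*

$$\Gamma_j\approx r_j^3,\qquad\|z_j\|\approx r_j\sqrt m,\qquad\tilde M_{r_j}(f_j)\prec r_j^{3/2},\qquad\|f_j''\|_1\approx r_j^2.\tag{17}$$

*Proof.* Fix $k\ge0$ with $e_k>0$, and assume (17) for $1\le j\le k$. By (7), we also have $\|z_0\|\approx r_0\sqrt m$. Steps 1–3 below do not depend on the sign of $e_{k+1}$.

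*Step 1. The earlier iterates are far from linearly dependent.* For $1\le j\le k+1$,

$$\|g_j-f_j\|\le\varepsilon\|z_{j-1}\|\prec m^{3e_j/2}\sqrt{r_{j-1}/m}.\tag{18}$$

In particular, $M_{r_j}(g_j)\prec r_j^{3/2}$ for $j\le k$.

For $1\le i\le k$, let $l_i$ be the least index such that the first $l_i$ components of $f_i''$ carry at least half of its sum. By (15), $l_i\|f_i''\|_1\le2K\Gamma_i$, so $l_i\prec r_i$. The functional

$$\varphi_i(h)=r_i^{-1/2}\sum_{l\le l_i}(h'')^l$$

satisfies $|\varphi_i(h)|\le\sqrt{l_i/r_i}\,\|h''\|$ and $|\varphi_i(h)|\le r_i^{-1/2}\|h''\|_1$.

Consider the $k\times k$ matrix with entries $\varphi_i(f_j)/r_j^{3/2}$. By (17), all its entries are $\prec1$ and its diagonal entries are $\approx1$. The entries with $i<j$ are $\prec\sqrt{r_j/r_i}$, hence negligible.

Replacing $f_j$ by $g_j$ changes each entry negligibly. For $j\ge2$, this follows from (18). For $j=1$, it follows from $\varepsilon\|z_1\|\prec r_1^{5/2}/m$ and from $\varepsilon|\varphi_i(z_0)|\prec\varepsilon r_i^{3/2}$, a consequence of (7). The new matrix therefore has determinant $\approx1$ and an inverse of norm $\prec1$. Thus $\dim Z=\dim L=k$ with probability tending to one, and, uniformly in $t_1,\dots,t_k$,

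$$\sum_{j\le k}|t_j|r_j^{3/2}\prec\max_{i\le k}\Big|\varphi_i\Big(\sum_{j\le k}t_jg_j\Big)\Big|.\tag{19}$$

*Step 2. An estimate for the next iterate.* Write $f=f_{k+1}$, $g=g_{k+1}$ and $\Gamma=\Gamma_{k+1}$. Decompose

$$g=\sum_{j\le k}t_jg_j+h,\quad h\in\mathcal H,\qquad\text{and put}\qquad\Theta=\sum_{j\le k}|t_j|r_j^{3/2}.$$

Choose constants $0\le\sigma<\sigma+\vartheta<e_k$, and put $s=\lceil m^\sigma\rceil$ and $J=\lceil m^{\sigma+\vartheta}\rceil$. Define

$$\Delta=\|(f'_{\le J})_-\|+s^{-1/2}\|f''_{>s}\|_1+\nu .$$

Here $\nu=0$ in the primal case. In the dual case, $\nu=\varepsilon\sqrt m\,\|z_{k+1}\|+\varepsilon\|z_k\|$, with the second term omitted if $k=0$. By (15),

$$\Delta\prec J^{3/2}+\Gamma s^{-3/2}+\nu.\tag{20}$$

We have $\|g-f\|\le\nu$, except in the dual case with $k=0$. Even then, $\|g'-f'\|\le\nu$, because $z_0^N=0$.

Let $F$ be spanned by $g_1'',\dots,g_k''$ and, in the dual case, also by $z_k^B$. Take $a=w^B/\|w^B\|$ in the primal case. In the dual case, take $a=z_k^N/\|z_k^N\|$ if $k\ge1$, and any fixed unit vector if $k=0$. We claim that

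$$\Theta+M_s(g)+|a^\top h'|\prec\Delta,\qquad\tilde M_s(f)\prec\Delta+\|g-f\|.\tag{21}$$

Modulo $F$, the vector $h''$ equals $f''$ in the primal case and $f''-\varepsilon z_{k+1}^B$ in the dual case. Hence $\tau\le\Delta$ in Lemma 3.1. Since $J\le r_k$ and $\|g_j'\|_{(r_j)}\prec r_j^{3/2}$, we also have $\|(h'_{\le J})_-\|\prec\Delta+\Theta$. As $\log n=m^{o(1)}$, Lemma 4.1 applies and gives

$$M_s(h)+|a^\top h'|\prec\Delta+m^{-\vartheta/2}\Theta.$$

It follows that $M_s(g)\prec\Delta+\Theta$. Since $s^{-1/2}\|f''\|_1\le\|f''\|+\Delta$, we also obtain $\tilde M_s(f)\prec\Delta+\Theta+\|g-f\|$.

It remains to show that $\Theta\prec\Delta$, which is trivial for $k=0$. For $k\ge1$, apply (19) to $g-h$:

$$\Theta\prec\|h''\|+\|g-f\|+r_k^{-1/2}\|f''\|_1\prec\Delta+\big(m^{-\vartheta/2}+\sqrt{s/r_k}\,\big)\Theta .$$

The last term can be absorbed, and (21) follows.

*Step 3. An estimate for the gap.* Consider the primal case. If $k\ge1$, then $h$ is orthogonal to $z_k$, so (17) gives

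$$|z_k^\top z_{k+1}|\le\|z_k\|\sum_{j\le k}|t_j|\,\|z_j\|\prec r_k\sqrt m\cdot\sqrt{m/r_k}\;\Theta\prec m\sqrt{r_k}\,\Delta .$$

If $k=0$, the same bound follows from $|z_0^\top z_1|=\|z_0\|\,|a^\top h'|$. By (5), in the primal case,

$$\Gamma\prec\kappa\sqrt{r_k}\,\Delta\approx m^{3e_{k+1}/2}\Delta.\tag{22}$$

*Step 4. Upper bounds.* Now assume $e_{k+1}>0$ and put $r=r_{k+1}$. Take $\sigma=e_{k+1}+\vartheta$ with small $\vartheta$. Then (20) and (22) give

$$\Gamma\prec m^{3\vartheta}r^3+m^{-3\vartheta/2}\Gamma .$$

As $\vartheta$ is arbitrary, $\Gamma\prec r^3$.

Next take $\sigma=e_{k+1}$, again with arbitrarily small $\vartheta$. In the primal case, (20) and (21) yield $\tilde M_r(z_{k+1})\prec r^{3/2}$, and hence $\|z_{k+1}\|\prec r\sqrt m$. In the dual case, the first term of $\nu$ is then $\prec\kappa r$. The second term, present only for $k\ge1$, is $\prec r^{3/2}\sqrt{r_k/m}$. Thus $\nu$ is negligible relative to $r^{3/2}$. Now (18), (20) and (21) yield $\tilde M_r(\xi_{k+1})\prec r^{3/2}$. In both cases, it follows that $\|f''\|_1\prec r^2$.

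*Step 5. Lower bounds.* Take $\sigma=e_{k+1}-2\vartheta$ with small $\vartheta$, so that $J^{3/2}\approx m^{-3\vartheta/2}r^{3/2}$. We first show that, in the dual case,

$$r^{3/2}\prec\Delta.\tag{23}$$

For $k=0$, sum the components with indices $i>s$ in the identity $\varepsilon w^B=f''-g''-\varepsilon z_1^B$. By (7) and (21),

$$\kappa m\prec\|f''_{>s}\|_1+\sqrt m\,\|g''\|+\nu\prec\sqrt m\,\Delta .$$

This is (23), since $r_1^{3/2}\approx\kappa\sqrt m$.

For $k\ge1$, the norm $\|z_{k+1}\|$ is negligible relative to $\|z_k\|$. Hence (6) gives

$$|z_k^\top f|\approx\varepsilon\|z_k\|^2\approx\kappa r_k^2\approx r_k^{3/2}r^{3/2}.$$

On the other hand, (16), (17) and (21) give $|(z_k^B)^\top f''|\le\|z_k^B\|_{(s)}\tilde M_s(f)\prec r_k^{3/2}\Delta$. Using (16) with $r_k$ in place of $s$, we also have $|(z_k^N)^\top g_j'|\prec r_k^{3/2}r_j^{3/2}$ for $j\le k$. Therefore

$$|(z_k^N)^\top f'|\le\|z_k^N\|\big(|a^\top h'|+\nu\big)+\sum_{j\le k}|t_j|\,|(z_k^N)^\top g_j'|\prec r_k^{3/2}\Delta .$$

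Comparing the two estimates of $z_k^\top f$ proves (23).

The first and last terms in the definition of $\Delta$ are negligible relative to $r^{3/2}$. Hence (23) implies $r^{3/2}\sqrt s\prec\|f''_{>s}\|_1$, and then (15) gives $(rs)^{3/2}\prec\Gamma$. Letting $\vartheta\to0$, we obtain $r^2\prec\|\xi_{k+1}^B\|_1$ and $r^3\prec\Gamma$.

Return to the primal case, with the same $s$ and $J$. By (5), (16), (21) and Step 4,

$$r^3\prec\Gamma\le\tilde M_r(z_{k+1})\,\tilde M_r(\xi_{k+1})\prec\sqrt{r/s}\;\Delta\,r^{3/2}.$$

Thus $r\sqrt s\prec\Delta$. Since $J^{3/2}$ is negligible relative to $r\sqrt s\approx m^{-\vartheta}r^{3/2}$, we get $rs\prec\|f''\|_1$. Hence $r^2\prec\|z_{k+1}^N\|_1$.

As in Step 1, half of this sum lies in $\prec r$ components, so $r^{3/2}\prec\|z_{k+1}^N\|$. Finally, apply (10) to $A$ itself, with $F=\{0\}$, $s=\lceil rm^\vartheta\rceil$ and $R=\lceil s\log^2n\rceil$:

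$$r^{3/2}\prec\sqrt{s/m}\,\|z_{k+1}^B\|+\Gamma s^{-3/2}.$$

The last term is negligible relative to $r^{3/2}$. Letting $\vartheta\to0$ gives $r\sqrt m\prec\|z_{k+1}\|$ and completes the induction. $\square$

*Proof of Theorem 2.1.* Choose $k\ge0$ with $e_k>0>e_{k+1}$. By Proposition 5.1, $\omega>k$ with probability tending to one.

Estimate (22) is available for this $k$. Use it with $\sigma=0$ and small $\vartheta$. In the primal case, $f'=-Tf''$, so (9) and (15) give

$$\Delta\le\|f'_{\le J}\|+\|f''\|_1\prec J^2\,\Gamma_{k+1}.$$

Therefore $\Gamma_{k+1}\prec m^{3e_{k+1}/2+2\vartheta}\,\Gamma_{k+1}$. The exponent is negative for small $\vartheta$, so $\Gamma_{k+1}=0$ with probability tending to one. Thus $\omega=k+1=\lceil\log_3(1+1/\alpha)\rceil$ with probability tending to one. This holds for any sequence of vectors $w$ satisfying (7), and letting $K\to\infty$ removes the conditioning. $\square$

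## 6. Iterative process with an arbitrary penalty parameter

To treat all $\beta$ at once, we show that the objective grows faster than quadratically in the distance from $x_*$. In this section, constants may depend on $\eta$.

*Proof of Theorem 2.2.* Choose $K$ so that (7) and (9) hold with probability at least $1-\eta/2$. For $x\in X$, put

$$z=m(x-x_*),\qquad\rho=\|z\|/\sqrt m,\qquad\gamma=(w^N)^\top z^N .$$

We claim that, outside a further event of probability $\eta/2$,

$$\gamma\ge c_0\max(\rho,\rho^{5/2})\qquad\text{for all }x\in X\text{ with }\rho\le Km.\tag{24}$$

The bound $\rho\le C\gamma$ follows from $z^B=-Tz^N$, (7) and (9). It proves (24) when $m$ or $\gamma$ is bounded by a constant.

For large $m$, let $s$ run through the powers of two between a large constant $s_0$ and $m^{9/10}$. Apply Lemma 3.1 to the matrix formed by $A_B$ and the first $\min(d,s^{12})$ columns of $A_N$. Take $k=0$, $F=\{0\}$, $R=\lceil C_1s\log(3s^{12})\rceil$ and $J=\lceil C_1R\rceil\le m/2$. The failure probabilities sum to at most $\eta/2$ if $s_0$ is large.

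Suppose that $\gamma\le s^3$. Write $z=h+\tilde z$ with $h,\tilde z\in\ker A$, where $h^N$ retains the first $\min(d,s^{12})$ components of $z^N$ and $\tilde z^N$ retains the others. By (7), $\sum_ii^{3/4}(\tilde z^N)^i\le K\gamma s^{-3}\le K$. Hence (9) gives

$$\|\tilde z\|\le C\sqrt m,\qquad\|(\tilde z^B)_{\le J}\|\le CJ^{5/4}.$$

Since $z^B\ge-w^B$, we obtain $\|((h^B)_{\le J})_-\|\le CJ^{3/2}$. Also, $\tau\le Ks^{3/2}$. Inequalities (10) and (11) now yield $\|h\|\le CR\sqrt m$.

Thus $\gamma\le s^3$ implies $\rho\le Cs\log s$. Choosing the least such $s$ proves $\rho\le C\gamma^{2/5}$ for $s_0^3\le\gamma\le m^{27/10}/8$. For larger $\gamma$, the same inequality follows from $\rho\le Km$. This proves (24).

Now fix any $\beta>0$ and put $\rho_k=\|z_k\|/\sqrt m$. This sequence is nonincreasing, and $\rho_0\le Km$. By (5), $\Gamma_k\le\kappa\rho_k(\rho_{k-1}-\rho_k)$. Together with (24), this gives

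$$\rho_{k-1}-\rho_k\ge\lambda\max(1,\rho_k^{3/2})\quad\text{whenever }\rho_k>0,\qquad\text{where }\lambda=c_0\beta/d .$$

At most $1+1/\lambda$ of the $\rho_k$ lie in $(0,1]$. For each $j\ge0$, at most $1+2^{-j/2}/\lambda$ of them lie in $(2^j,2^{j+1}]$. Hence at most $C(1+1/\lambda)$ lie in $(0,\bar\rho\,]$, where $\bar\rho=\max(2,\lambda^{-4})$. If $\rho_k>\bar\rho$, then $\rho_{k-1}\ge\rho_k^{5/4}$, and this can happen at most $C\log\log m$ times. Adding the counts proves the theorem. $\square$

Theorem 2.1 with small $\alpha$ shows that the term $\log\log m$ in Theorem 2.2 cannot be replaced by a constant. We have not proved a matching lower bound of order $n/\beta$ for $\beta\ll n$. Both theorems count exact maximizations, not the Newton steps inside them. They do not cover the test problems of ref. [1], whose planted solutions have about $3m$ positive components and whose nonzero reduced costs are bounded away from zero.
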